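\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\Pf}{\noindent{\em Proof.} }
\newcommand{\qd}{\hfill $\square$ \medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\mathrm{wt}}

\begin{document}

\title{Divisible codes of polynomial length and large dual distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the weights of a linear code can share a divisor as large as a
fixed power of the length while the dual distance tends to infinity.
For $a \geq 1$ and $c=2^e$ with $e \geq 13$, we prove that there is a binary
linear code of length less than $c^{10a}$, with weights divisible by $c$ and
with dual distance more than $2(\log_2 c)^a$. We obtain the same over every
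finite field, for powers of the characteristic, with a constant in place of
$10$ that depends on the field. Thus, for dual distances polylogarithmic in
$c$, Duursma's bound for divisible codes cannot be improved to a lower bound
for the length that is superpolynomial in $c$. We also show that binary
affine-invariant codes do need superpolynomial length as soon as their dual
distance tends to infinity.
\end{abstract}

\section{Introduction} \label{sec:int}

In \cite{Duu1}, \cite{Duu2}, Duursma derives the Mallows-Sloane bounds from
inequalities that do not assume self-duality. For a code of length $n$,
minimum distance $d$ and dual distance $d^\perp$, with all weights divisible
by $c$, the first of these is
\begin{equation} \label{eq:duu}
d + c\,d^\perp \leq n + c(c+1).
\end{equation}
(The proof in \cite{Duu2} counts the zeros of a polynomial. Cases where the
polynomial vanishes, such as the binary even weight code, have to be left
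out.) The inequality expresses that a large divisor and a large dual distance
together force a code to be long. It gives no information when
$d^\perp \leq c+1$. We ask how far it can be improved for linear codes when
the divisor is large.

Let $N_q(c,D)$ be the least length of a $q$-ary linear code with weights
divisible by $c$ and with $d^\perp \geq D$. For $D \geq 5$, the fourth moment
of the weights shows that $N_q(c,D)$ is at least of order $c^2$
(Proposition \ref{prop:low}). For $c=2^e$, the Reed-Muller codes give
\[
N_2(c,D) \leq 2\,c^{\lceil \log_2 D \rceil -1}.
\]
The exponent grows with $D$. This is unavoidable for binary affine-invariant
codes, and for binary cyclic codes whose dual distance is obtained from the
BCH bound (Proposition \ref{prop:class}). Our main result is that it is
avoidable for linear codes. For $e \geq 13$ and $D \geq 2$,
\begin{equation} \label{eq:main}
N_2(c,D) < c^{\,10 \lceil \log_2 D / \log_2 \log_2 c \rceil},
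\end{equation}
and there is a similar bound over every finite field (Theorem \ref{thm:main}).
In particular $N_2(c,D) < c^{10}$ for each fixed $D$ and all large $c=2^e$.
For a fixed field, and for $D \geq 5$ bounded by a fixed power of $\log c$,
this determines the logarithm of the least length, and also the least
dimension, up to constant factors (Theorem \ref{thm:order}). We know of no
earlier bound with an exponent that stays bounded as $D$ grows.

The lengths of divisible codes have been studied extensively without a
condition on the dual distance \cite{KieKur}, and for projective codes, which
is the case $D=3$ (see \cite{Kur}). Boppana, H{\aa}stad, Lee and Viola
\cite{Bop} consider the problem with linearity dropped. They obtain
$t$-wise uniform distributions on the binary words of weight divisible by $c$,
for $t$ of order $n/(c^2 \log c)$, but these do not come from linear codes.
Large divisors also occur for quantum codes with transversal rotations.
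Haah \cite{Haa} obtains length $O(D^{e-1})$ for distance $D$ and a generalized
divisor $2^e$, and San-Jos\'e \cite{San} obtains asymptotically good codes for
each fixed $e$ by concatenation. The distance of a quantum code disregards the
dual words that are stabilizers, so it does not bound $d^\perp$ from below.

Our codes are punctured Reed-Muller codes, and the coordinates are selected in
two steps. A random selection removes all short dual words. Here we use the
dimension count behind the Clifford inequality of \cite{Duu2}, and the fact
that random sets evade subspaces \cite{PudRod}, \cite{Gur}. The selection
destroys the divisibility. We restore it by passing to a zero-sum subsequence
with Olson's theorem, in the way that Alon, Friedland and Kalai find regular
subgraphs \cite{AloFriKal}. The tools are known. The observation that makes
them work together is that the first step can keep exponentially many
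coordinates, at a rate that does not depend on $D$, and that this is enough
for the second step.

\section{Divisors and dual distances} \label{sec:div}

All codes are linear and nonzero, over the field of $q=p^f$ elements.
We write $\log$ for the logarithm to base $2$.

\begin{defi}
A code is $c$-divisible if $c$ divides each of its weights. For $c \geq 2$,
let $N_q(c,D)$ be the least length of a $q$-ary $c$-divisible code with
$d^\perp \geq D$.
\end{defi}

A divisor greater than $1$ and prime to $p$ forces $d^\perp \leq 2$
\cite{War1}. So we take $c=p^e$, with $e \geq 1$. We begin with a routine
moment bound.

\begin{prop} \label{prop:low}
A $c$-divisible code with $d^\perp \geq 5$ has length
\[
n \geq 1 + \frac{q^2 (c^2-1)}{6(q-1)}.
\]
\end{prop}

\Pf Let $Y$ be the difference of the weights of two independent uniform
codewords. Then $Y = Y_1 + \cdots + Y_n$, where $Y_i \in \{0,\pm 1\}$ is the
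contribution of coordinate $i$. Any four of the $Y_i$ are independent. They
have mean zero, and $\E Y_i^2 = \E Y_i^4 = v$, for $v=2(q-1)/q^2$. Thus
\[
\E Y^2 = nv, \qquad \E Y^4 = nv + 3n(n-1)v^2.
\]
Since $c$ divides $Y$, we have $Y^4 \geq c^2 Y^2$, and
$c^2 \leq 1+3(n-1)v$. \qd

The binary Reed-Muller code of order $k$ in $ke+1$ variables is
$2^e$-divisible \cite{McE}. It has $n=2c^k$ and $d^\perp=2^{k+1}$. With $k=2$
this shows that $N_2(c,D)$ is of order exactly $c^2$ for $5 \leq D \leq 8$.
For larger $D$ the exponent $k$ increases, and the following proposition shows
that some increase is forced in two classical families. The first part is the
usual application of McEliece's criterion \cite{McE}.

\begin{prop} \label{prop:class}
Let $C$ be a binary $c$-divisible code of length $n$, with $c=2^e$, and let
$k \geq 1$. \\
(1) If $C$ is cyclic, $n$ is odd, and $C^\perp$ has $2^k$ consecutive zeros,
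then $n > c^k$. \\
(2) If $C$ is affine-invariant, $n=2^m$, and $d^\perp > 2^k$, then
$n > c^{\,k/(1+\ln k)}$.
\end{prop}

\Pf For binary words $x_1,\ldots,x_j$, with products taken coordinatewise,
\[
\wt(x_1+\cdots+x_j) = \sum_{\emptyset \neq S \subset \{1,\ldots,j\}}
(-2)^{|S|-1} \, \wt \Big( \prod_{i \in S} x_i \Big).
\]
By induction, $2^e$ divides $2^{j-1} \wt(x_1 \cdots x_j)$ for words in $C$
\cite{War2}. So a product of at least one and at most $e$ words of $C$ has
coordinate sum zero. The same holds for the span $\bar C$ of $C$ over the
algebraic closure of $\F_2$. This span is closed under coordinatewise squaring.

(1) Index the coordinates by the $n$-th roots of unity. For some $b$, the space
$\bar C$ contains the functions $x^{b+j}$, for $0 \leq j < 2^k$. The products
\[
\prod_{i=0}^{e-1} x^{2^{ik}(b+j_i)}, \qquad 0 \leq j_i < 2^k,
\]
give the functions $x^s$ for $2^{ke}$ consecutive integers $s$. Each has
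coordinate sum zero, so none of these $s$ is a multiple of $n$. Hence
$n > 2^{ke}$.

(2) Index the coordinates by $\F_{2^m}$, and identify an integer
$0 \leq s < 2^m$ with the subset of $\Z/m\Z$ given by its binary digits.
By \cite{KasLinPet}, $\bar C$ is spanned by functions $x^s$, for $s$ in a
family that is closed under translation and under taking subsets. If every
member had fewer than $k$ elements, $C$ would lie in the Reed-Muller code of
order $k-1$, and $d^\perp \leq 2^k$. So there is a member with $k$ elements.
By the greedy covering bound \cite{Lov1}, some $t \leq (1+\ln k)\,m/k$ of its
translates cover $\Z/m\Z$. After shrinking them to a partition, we find that
$x^{2^m-1}$ is a product of at most $t$ words of $\bar C$. Its coordinate sum
is $1$. Hence $t>e$ and $m > ek/(1+\ln k)$. \qd

\section{The Clifford inequality for random points} \label{sec:cli}

We regard $\{0,1\}^m$ as a subset of $\F_q^m$.

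\begin{defi}
For a sequence $X=(P_1,\ldots,P_n)$ of points in $\{0,1\}^m$, let
\[
C_b(X) = \{ (F(P_1),\ldots,F(P_n)) :
F \in \F_q[x_1,\ldots,x_m], ~\deg F \leq b \}.
\]
\end{defi}

Fix $a \geq 1$. Let $v(P)$ be the vector of values at $P$ of the monomials of
degree at most $a$. It is nonzero, because of the constant monomial. The
vectors $v(P_i)$ are the columns of a matrix whose rows span $C_a(X)$. For a
set $A$ of coordinates, let $r(A)$ be the rank of the columns in $A$.

Duursma proves the Clifford inequality $2r(A) \geq |A|$, for a code that
contains its dual, by bounding the dimension of a self-orthogonal code
\cite{Duu2}. The same count shows that the strict inequality rules out dual
words for the square of a code.

\begin{lem} \label{lem:cli}
If $A$ is the support of a nonzero word $y \in C_{2a}(X)^\perp$, then
$2r(A) \leq |A|$.
\end{lem}

\Pf The bilinear form $\sum_{i \in A} y_i z_i z'_i$ on $\F_q^A$ is
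nondegenerate. It vanishes on the projection of $C_a(X)$ to $A$, since the
product of two words of $C_a(X)$ lies in $C_{2a}(X)$. The projection has
dimension $r(A)$. \qd

Next we bound the number of points in a subspace of small dimension. The lemma
is a weak form of results of Wei \cite{Wei} and of Keevash and Sudakov
\cite{KeeSud}. Such bounds are applied to random sets of coordinates of
Reed-Muller codes in \cite{AbbShpWig}. We include a proof. It uses the
Kruskal-Katona theorem in the following form \cite[Problem 13.31]{Lov2}.
For $1 \leq a \leq i$ and real $x \geq i$, the members of a family of
$\binom{x}{i}$ sets of size $i$ have together at least $\binom{x}{a}$ subsets
of size $a$.

\begin{lem} \label{lem:kk}
Let $u \geq a$ be an integer and let $T \subset \{0,1\}^m$. If the vectors
$v(P)$, for $P \in T$, have rank at most $\binom{u}{a}$, then $|T| \leq 2^u$.
\end{lem}

\Pf Order the monomials by degree and then lexicographically. Call a monomial
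standard if, as a function on $T$, it is not a linear combination of smaller
monomials. The standard monomials form a basis for the functions on $T$. They
are squarefree, and a divisor of a standard monomial is standard. Let $s_i$ be
the number of standard monomials of degree $i$. By the assumption on the rank,
\[
s_0+s_1+\cdots+s_a \leq \binom{u}{a}.
\]
Suppose that $s_i > \binom{u}{i}$ for some $i>a$, and write $s_i=\binom{x}{i}$
with $x \geq i$. Then $x>u$, and $s_a \geq \binom{x}{a} > \binom{u}{a}$, which
is impossible. Therefore
\[
|T| = \sum_i s_i \leq \binom{u}{a} + \sum_{i>a} \binom{u}{i} \leq 2^u.
\]
\qd

\begin{prop} \label{prop:rand}
Let $u \geq a$, and let $R$ be a positive integer with $2R^2 \leq 2^{m-u}$.
There is a sequence $X$ of $R$ points in $\{0,1\}^m$ such that every nonzero
word of $C_{2a}(X)^\perp$ has weight more than $2\binom{u}{a}$. Every nonempty
subsequence of $X$ has the same property.
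\end{prop}

\Pf Choose $P_1,\ldots,P_R$ independently and uniformly. Suppose that there is
a nonzero dual word with support $A$ of size at most $2\binom{u}{a}$, and let
$s=r(A)$. By Lemma \ref{lem:cli}, $1 \leq s \leq \binom{u}{a}$ and
$|A| \geq 2s$. So there are disjoint sets $B, B' \subset A$, both of size $s$,
such that
\begin{equation} \label{eq:span}
v(P_j) \in \langle v(P_i) : i \in B \rangle, \quad \text{ for all } j \in B'.
\end{equation}
Fix two disjoint sets $B$ and $B'$ of size $s$, and condition on the points
indexed by $B$. By Lemma \ref{lem:kk}, at most $2^u$ points $P$ have $v(P)$ in
the span. Thus (\ref{eq:span}) has probability at most $2^{(u-m)s}$. There are
at most $R^{2s}$ choices for $B$ and $B'$. The probability that a dual word as
above exists is at most
\[
\sum_{s=1}^{\binom{u}{a}} (R^2 \, 2^{u-m})^s
\leq \sum_{s=1}^{\binom{u}{a}} 2^{-s} < 1.
\]
A dual word for a subsequence, extended with zeros, is a dual word for $X$.
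This gives the last claim. \qd

\section{Zero sums and divisibility} \label{sec:zs}

Let $\kappa = f(p-1)$, so that $\kappa=1$ for binary codes. For a fixed degree
$b \geq 1$, put
\[
j(0)=0, \qquad j(i) = \left\lceil \frac{i}{b\kappa} \right\rceil - 1,
\quad \text{ for } i \geq 1.
\]
Then $j(i)<e$ if and only if $i \leq b \kappa e$. For a set
$I \subset \{1,\ldots,m\}$, let $x^I = \prod_{i \in I} x_i$. In this section
$x^I(P)$ is read as an integer, equal to $0$ or $1$. The next lemma is a
criterion of the kind obtained by Ward with polarization \cite{War2}.

\begin{lem} \label{lem:div}
Let $X$ be a sequence of points in $\{0,1\}^m$ such that
\begin{equation} \label{eq:cong}
\sum_{P \in X} x^I(P) \equiv 0 \pmod{p^{\,e-j(|I|)}},
\quad \text{ for all $I$ with } 0 \leq |I| \leq b\kappa e.
\end{equation}
Then $C_b(X)$ is $p^e$-divisible.
\end{lem}

\Pf Let $\Lambda$ be the integral group ring of the additive group of $\F_q$,
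with basis $[\alpha]$, for $\alpha \in \F_q$. Let $J$ be its augmentation
ideal. We have
\[
\Lambda / p\Lambda \simeq \F_p[t_1,\ldots,t_f]/(t_1^p,\ldots,t_f^p),
\]
and the image of $J$ is $(t_1,\ldots,t_f)$. Hence
$J^{\kappa+1} \subset p\Lambda \cap J = pJ$. By induction,
$J^{\kappa h+1} \subset p^h J$ for $h \geq 0$, and thus
\begin{equation} \label{eq:J}
J^s \subset p^{\lceil s/\kappa \rceil -1} \Lambda, \quad \text{ for } s \geq 1.
\end{equation}
A word of $C_b(X)$ is given by a polynomial $F=\sum_{|K| \leq b} \alpha_K x^K$.
For $P \in \{0,1\}^m$ we expand in $\Lambda$, using $x_i^2=x_i$,
\[
[F(P)] = \prod_{|K| \leq b} \big( 1+([\alpha_K]-1)\,x^K(P) \big)
= \sum_I \lambda_I \, x^I(P).
\]
Here $\lambda_I$ does not depend on $P$. It is the sum of the products
$\prod_K ([\alpha_K]-1)$ over all families of sets $K$ with union $I$. Such a
family has at least $\lceil |I|/b \rceil$ members. With (\ref{eq:J}) it follows
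that $\lambda_I \in p^{\,j(|I|)} \Lambda$. The terms with $|I| > b\kappa e$ are
therefore zero modulo $p^e$. For the other terms we use (\ref{eq:cong}), and
\[
\sum_{P \in X} [F(P)] = \sum_I \lambda_I \sum_{P \in X} x^I(P)
\in p^e \Lambda.
\]
So the number of times that $F$ takes any given value on $X$ is a multiple of
$p^e$. \qd

\begin{thm}[Olson \cite{Ols}] \label{thm:ols}
Let $G = \Z/p^{e_1}\Z \oplus \cdots \oplus \Z/p^{e_t}\Z$. A sequence of more
than $\sum_i (p^{e_i}-1)$ elements of $G$ has a nonempty subsequence with sum
zero.
\end{thm}

\begin{prop} \label{prop:zs}
Let
\begin{equation} \label{eq:R}
R = \sum_{i=0}^{b\kappa e} \binom{m}{i} \, p^{\,e-j(i)}.
\end{equation}
Every sequence of $R$ points in $\{0,1\}^m$ has a nonempty subsequence $X'$
such that $C_b(X')$ is $p^e$-divisible.
\end{prop}

\Pf Send a point $P$ to the element $(x^I(P))_I$ of the group
\[
\bigoplus_{|I| \leq b\kappa e} \Z / p^{\,e-j(|I|)} \Z.
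\]
Theorem \ref{thm:ols} gives a nonempty subsequence that satisfies
(\ref{eq:cong}). \qd

\section{Codes of polynomial length} \label{sec:main}

We compare the number of points that Proposition \ref{prop:rand} provides with
the number that Proposition \ref{prop:zs} requires. Both are exponential in
$m$. The first is close to $2^{m/2}$ when $u$ is a small fraction of $m$. The
second is less than that when $b\kappa e$ is a small fraction of $m$.

\begin{thm} \label{thm:main}
Let $q=p^f$ and $\kappa=f(p-1)$. For all integers $a \geq 1$ and $e \geq 13$,
there is a $q$-ary linear $p^e$-divisible code that contains the all-one word
and that has
\[
n < 2^{10 \kappa a e}, \qquad d^\perp > 2e^a.
\]
\end{thm}

\Pf Take
\[
b=2a, \qquad u=\kappa a e, \qquad m=20u,
\]
so that $b \kappa e = 2u$. Let $R$ be as in (\ref{eq:R}). We have
$j(i) \geq i/(2a\kappa)-1$ and $p \leq 2^\kappa$. Thus, for $0 \leq i \leq 2u$,
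\[
p^{\,e-j(i)} \leq p \cdot p^{(2u-i)/(2a\kappa)} \leq p \cdot 9^{2u-i},
\]
and
\[
R \leq p \cdot 9^{2u} \sum_{i=0}^{20u} \binom{20u}{i} 9^{-i}
= p \left( \frac{10^{20}}{9^{18}} \right)^{u} < p \cdot 667^u.
\]
Now $2^{19}/667^2 > 1.178$ and $1.178^{13}>8$. Since $u \geq 13\kappa$,
\[
2p^2 \leq 8^\kappa < \left( \frac{2^{19}}{667^2} \right)^u,
\]
and therefore $2R^2 < 2^{19u} = 2^{m-u}$. Let $X$ be a sequence of $R$ points
as in Proposition \ref{prop:rand}, and let $X'$ be a subsequence of $X$ as in
Proposition \ref{prop:zs}. The code $C_{2a}(X')$ is $p^e$-divisible and
contains the all-one word. Its length is at most $R < 2^{10u}$, and
\[
d^\perp > 2\binom{u}{a} \geq 2 \left( \frac{u}{a} \right)^a \geq 2e^a.
\]
\qd

With $a = \lceil \log D / \log e \rceil$ we obtain, for $c=p^e$, $e \geq 13$
and $D \geq 2$,
\[
N_q(c,D) < c^{\,\gamma \lceil \log D / \log e \rceil},
\qquad \gamma = \frac{10 f(p-1)}{\log p}.
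\]
For $q=2$ this is (\ref{eq:main}). In terms of the length, each fixed $a$ gives
an infinite family of binary codes with
\[
c > n^{1/(10a)}, \qquad d^\perp > 2 \left( \frac{\log n}{10a} \right)^a.
\]
By Proposition \ref{prop:class}, only finitely many codes in such a family can
be affine-invariant.

The bound (\ref{eq:duu}) also involves the minimum distance. The standard
Gilbert-Varshamov argument, applied to subcodes, makes the minimum distance
large and the dimension small.

\begin{lem} \label{lem:sub}
Let $D \geq 1$, and let $C$ be a $q$-ary code with $d^\perp > 8D$ and
$n \geq 4q^2(4D)^4$. Then $C$ has a subcode of dimension less than
$D \log_q(qn)+2$, with dual distance more than $D$ and minimum distance more
than $(1-1/q)n - n^{3/4}$.
\end{lem}

\Pf Let $k$ be least with $q^k \geq 2(qn)^D$, and take the span of $k$
independent uniform words of $C$. There are fewer than $(qn)^D$ nonzero vectors
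of weight at most $D$. None is in $C^\perp$, so each is orthogonal to the span
with probability $q^{-k}$. Thus the dual distance exceeds $D$ with probability
more than $1/2$.

A given nontrivial linear combination of the $k$ words is uniform in $C$. For
$t=4D$, its weight $W$ has the same first $2t$ moments as a binomial variable
of mean $\mu=(1-1/q)n$. Hoeffding's tail bound $2\exp(-2z^2/n)$ for the
binomial variable gives, after integration,
\[
\E (W-\mu)^{2t} \leq 2 \, t! \, (n/2)^t \leq (tn)^t.
\]
So $|W-\mu| \geq n^{3/4}$ has probability at most $(t^4/n^2)^D$. There are
fewer than $2q(qn)^D$ combinations, and $2q(qt^4/n)^D \leq 1/2$. Hence with
positive probability both distances are as claimed. \qd

\begin{thm} \label{thm:order}
Fix $q=p^f$ and $a \geq 1$. Let $c=p^e$ with $e$ sufficiently large, and let
$5 \leq D \leq e^a$. Among the $q$-ary linear $c$-divisible codes with
$d^\perp \geq D$, the least length is $c^{\Theta(1)}$ and the least dimension is
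$\Theta(D \log c)$, with constants that depend only on $q$ and $a$. A single
code attains both orders and has $d > (1-1/q)n-n^{3/4}$.
\end{thm}

\Pf Proposition \ref{prop:low} gives the lower bound for the length. For a code
of dimension $k$, the sphere packing bound for its dual gives
\[
q^k \geq \binom{n}{t} \geq (c/D)^{D/3}, \qquad t=\lfloor (D-1)/2 \rfloor,
\]
since $n \geq c$ and $t \geq D/3$. For large $e$ we have $D \leq \sqrt{c}$, and
the lower bound for the dimension follows. For the upper bounds, use Theorem
\ref{thm:main} with $a+1$ in place of $a$. The code has $d^\perp > 26e^a > 8D$
and $c \leq n < c^{\gamma(a+1)}$. For large $e$, Lemma \ref{lem:sub} applies to
it, and a subcode of a $c$-divisible code is $c$-divisible. \qd

Thus, over any finite field, (\ref{eq:duu}) cannot be supplemented with a bound
$n \geq c^{\phi(d^\perp)}$ in which $\phi$ tends to infinity. This remains so
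for codes whose relative minimum distance tends to $1-1/q$.

As an example of a use for the binary codes in Theorem \ref{thm:main}, shorten
and puncture such a code at one coordinate, to obtain $C_0 \subset C_1$. The
weights are $0$ modulo $c$ on $C_0$ and $-1$ modulo $c$ on $C_1 \setminus C_0$.
Moreover $C_1 \subset C_0^\perp$, and $C_0^\perp$ has minimum distance at least
$2e^a$. The pair defines a pure CSS quantum code with one logical qubit, length
less than $c^{10a}$ and distance at least $2(\log c)^a$. For a primitive $c$-th
root of unity $\omega$, the transversal gate $\mathrm{diag}(1,\omega)$ acts on
it as the logical gate $\mathrm{diag}(1,\omega^{-1})$.

The proof of Theorem \ref{thm:main} does not give explicit codes. We have not
optimized the constant $10$, and (\ref{eq:main}) improves on the Reed-Muller
codes only when $c$ is very large. For fixed $D \geq 9$, we do not know the
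exact exponent of $c$ in $N_2(c,D)$, which lies between $2$ and $10$. Nor do we
know whether the length can stay polynomial in $c$ when $d^\perp$ grows faster
than every power of $\log c$.

\end{document}
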